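# Privacy and Accuracy in Metric Spaces: A Geometric Characterization and the Limits of Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

A user holds a point of a metric space and must report it under metric privacy. How does the smallest achievable error depend on the geometry of the space? This question arises for locations, embeddings and synthetic data, and it contains estimation under pure differential privacy. Boedihardjo, Strohmer and Vershynin posed it and gave a partial answer in terms of packing numbers.

We characterize the optimal error on every compact space, up to a factor two in the privacy parameter, by an isoperimetric quantity. Privacy and error may be measured in different metrics. No formula that tolerates near-duplicate points can reduce the factor two.

We also determine how far packing numbers go. With a single metric, they achieve every factor above two and none below. With two metrics, they achieve no constant factor: the packing lower bound can be loose by a polynomial in the size of the dataset.

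## 1 Introduction

Waldo has finally agreed to share his location, on one condition: nearby hiding places must produce nearly indistinguishable reports. His friends accept, provided the report is usually close to the truth. They take out a map and count how many well-separated hiding places fit into each neighborhood. Can they now tell how accurate Waldo is able to be?

Waldo's condition is *metric privacy* [2]: moving the input by a distance $r$ changes the probability of any report by a factor of at most $e^{\alpha r}$. For datasets under the Hamming distance, this is pure differential privacy. The friends' count is the *packing argument*, the standard lower bound in that field.

Boedihardjo, Strohmer and Vershynin [1] asked for a characterization of the optimal privacy–accuracy tradeoff by the geometry of the space. Their partial solution uses packing numbers, with upper and lower bounds evaluated at different multiples of $\alpha$. We call the ratio of these multiples the *slack*. It matters because a constant change in $\alpha$ can change the optimal error by an unbounded factor.

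**Contribution & Outline.** Section 3 formalizes what a characterization should achieve. Section 4 gives one with slack two for all compact spaces (Theorem 1) and shows that this slack is optimal under a weak stability requirement (Theorem 2). Section 5 turns to packing numbers. Their threshold slack is two with a single metric (Theorem 3), and no finite slack suffices with two metrics (Theorem 4). Section 6 derives a near-optimal mechanism computable in quadratic time, and Section 7 discusses what remains open. Full proofs are in the appendices.

## 2 Related Work

The closest work is [1]. It introduces the *entropic scale*, the least separation at which every ball of radius $r$ has packing number at most $e^{\alpha r}$. Its bounds match when this scale varies regularly with $\alpha$. The positive half of our Theorem 3 uses the same classical ingredients, the packing argument [7] and the exponential mechanism [6] on a net. What is new there is the sharp slack.

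For linear queries under Euclidean error, volume and packing bounds are tight up to polylogarithmic factors [7, 8]. Private PAC learning is characterized by a global notion of fractional covering [9]. We know of no earlier characterization for arbitrary pairs of metrics.

On a finite space, the optimal mechanism solves a linear program [3]. Its size has motivated restricted programs [4] and constructions by extension [5]. Any private mechanism extends from a subspace at the price of doubling $\alpha$ [10]. The description of private mechanisms through their possible posteriors, which we use in Theorem 1, appears for instance in [11]. Scoring an output by the distance to a set of inputs is the idea of the inverse sensitivity mechanism [12].

Two further ideas come from coarse geometry. Our isoperimetric quantity is an analogue of uniform local amenability [13], which is related to Property A by duality [14]. Graphs of large girth are a known obstruction to Property A [15]. Finally, resampling one row in the proof of Theorem 4 is the basic step of tracing attacks [17].

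## 3 Private Mechanisms and Desirable Axioms

An *instance* is a compact metric space $(Z,d)$ with a continuous pseudometric $\rho$. Privacy is measured by $d$ and error by $\rho$. The instance is *single-metric* if $\rho=d$.

**Definition 1 (Optimal Error).** A mechanism is a Markov kernel $Q$ from $Z$ to $Z$. It is *$\alpha$-private* if $Q(x,B)\le e^{\alpha d(x,x')}Q(x',B)$ for all $x,x'$ and all Borel sets $B$. The optimal error is
$$A(Z,\alpha)=\inf_{Q\ \alpha\text{-private}}\ \sup_{x\in Z}\int\rho(x,y)\,Q(x,dy).$$

We omit $Z$ when it is clear. Note that $A$ is nonincreasing in $\alpha$.

**Definition 2 (Packing Numbers).** A set is *$t$-separated* if its pairwise $\rho$-distances exceed $t$. For $r,t>0$, let $N_Z(r,t)$ be the largest size of a $t$-separated set contained in a closed $d$-ball of radius $r$.

A *formula* is any assignment of a number $\Phi(Z,\alpha)\ge0$ to each instance and each $\alpha>0$. The first requirement is that it tracks the optimal error.

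**Axiom 1 (Tightness with Slack $c$).** There is a constant $C$ such that, for all instances under consideration and all $\alpha$,
$$A(Z,c\alpha)/C\le\Phi(Z,\alpha)\le C\,A(Z,\alpha).$$

The choice $\Phi=A$ has slack one but explains nothing. The next two axioms are separate ways of asking for more. The first says that near-duplicates of existing points, however numerous, have a bounded effect.

**Axiom 2 (Stability).** There is a finite function $F(\alpha,h,u)$, nondecreasing in $u$, with the following property. If $Z\subseteq Z'$ are single-metric instances and every point of $Z'$ lies within distance $h$ of $Z$, then $\Phi(Z',\alpha)\le F(\alpha,h,\Phi(Z,\alpha))$.

**Axiom 3 (Entropy Dependence).** $\Phi(Z,\alpha)$ depends only on $\alpha$ and the function $N_Z$.

We call such formulas *stable* and *entropic*, respectively. The entropic scale of [1] satisfies Axiom 3, as does anything Waldo's friends could compute from their counts.

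## 4 Isoperimetric Approach

The *radius* of a probability measure $\nu$ on $Z$ is
$$\operatorname{rad}(\nu)=\min_{y\in Z}\int\rho(x,y)\,\nu(dx).$$
For a probability measure $\pi$ and a function $\varphi$, let $\pi^{\varphi}$ be the probability measure proportional to $e^{-\varphi}\pi$. We ask how well every measure can be localized by a slowly varying weight:
$$\kappa(\alpha)=\sup_\pi\inf_{\varphi}\operatorname{rad}(\pi^{\alpha\varphi}),\qquad \iota(\alpha)=\sup_\pi\inf_{S}\operatorname{rad}\big(\pi^{\alpha d(\cdot,S)}\big).$$
Here $\varphi$ ranges over 1-Lipschitz functions on $(Z,d)$, and $S$ over nonempty closed sets.

The second quantity is isoperimetric. Roughly, it is small when every measure admits a set of small $\rho$-radius whose $r$-neighborhoods gain mass more slowly than $e^{\alpha r}$.

**Theorem 1.** *For every instance and all $\alpha,\delta>0$,*
$$A(2\alpha)\le\kappa(\alpha)\le A(\alpha),$$
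$$\kappa((1+\delta)\alpha)\le\iota((1+\delta)\alpha)\le(1+1/\delta)\,\kappa(\alpha).$$
*Moreover, $\kappa$ is stable, with $F(\alpha,h,u)=h+e^{2\alpha h}u$.*

The bound $\kappa\le A$ holds because the posteriors of a private mechanism have the form $\pi^{\alpha\varphi}$. Conversely, a separation argument turns one good weight for each $\pi$ into a finite mixture that is good at every point. Normalizing this mixture costs the factor two.

On convex sets the slack disappears. This covers, for example, distributions on a finite domain with $d$ the total variation distance and $\rho$ the Wasserstein-1 distance.

**Corollary 1.** *Let $Z$ be a compact convex subset of a normed space, with $d$ given by the norm and $\rho$ by a continuous seminorm. Then $\kappa(\alpha)\le A(\alpha)\le4\kappa(\alpha)$.*

In general, however, the factor two is necessary.

**Theorem 2.** *For every $c\in[1,2)$ there is an $\alpha$ with the following property. For every $K$ there are finite single-metric instances $Z\subseteq Z'$, with every point of $Z'$ within distance 1 of $Z$, such that*
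$$A(Z,\alpha)\le1\quad\text{and}\quad A(Z',c\alpha)\ge K.$$
*Hence no stable formula has slack below two.*

The space $Z$ is the vertex set of a regular graph of large girth, and $Z'$ adds the midpoints of its edges. An accurate report at a midpoint must lie on one side of that edge. A typical vertex must then reserve probability for most of its many branches, and it is only half an edge away from each.

## 5 Packing Approach

Optimizing the usual packing lower bound over the radius and the separation gives the entropic formula
$$\sigma(\alpha)=\sup_{r,t>0}\ t\cdot\min\big\{1,\ (N_Z(r,t)-1)e^{-\alpha r}\big\}.$$

**Theorem 3.** *Every instance satisfies $\sigma(\alpha)\le8A(\alpha)$. Every single-metric instance satisfies, for $0<\delta\le1$,*
$$A\big(2(1+\delta)\alpha\big)\le\frac{20}{\delta^2}\,\sigma(\alpha).$$
*No entropic formula has slack below two, even on finite single-metric instances.*

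Differential privacy needs two metrics: $d$ is the Hamming distance between datasets, while $\rho$ compares the values of a statistic. There the answer changes.

**Theorem 4.** *Fix an integer $c\ge1$. For every sufficiently large integer $q$, put $n=q^{16c}$ and $\alpha=7\ln q$. There are a finite set $U$ and a statistic on $U^n$ such that, with $d$ the Hamming distance,*
$$\sigma(\alpha)\le\frac4{q^2}\quad\text{and}\quad A(c\alpha)\ge\frac1{4q}.$$
*In particular, $A(c\alpha)\ge n^{1/(16c)}\sigma(\alpha)/16$. Moreover, no entropic formula has any finite slack on general instances.*

The statistic consists of the parities of several histograms of very different sizes. At any given radius, essentially only one histogram contributes to the packing numbers. A mechanism must nevertheless pay for all of them, since one row affects them all.

## 6 Computational Considerations

On an $m$-point space, the exact linear program has $m^2$ variables and on the order of $m^3$ constraints [3]. Theorem 3 gives a much cheaper alternative for single-metric instances.

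**Algorithm 1.** *Input: the distance matrix and a privacy parameter $\varepsilon$.*

1. Order the points by farthest-point traversal.
2. For each prefix $P$, compute the worst-case error of the mechanism $Q_P(x,y)\propto e^{-\varepsilon d(x,y)/2}$, $y\in P$.
3. Return the best $Q_P$.

**Corollary 2.** *Algorithm 1 uses $O(m^2)$ arithmetic operations and exponentials. Its output is $\varepsilon$-private and, for every $\delta\in(0,1]$, has error at most $160\,\delta^{-2}A\big(\varepsilon/(2+2\delta)\big)$.*

## 7 Discussion

**Extension to Small Privacy Parameters.** Theorem 4 has $c\alpha=\Theta(\log n)$. Repeating every row $L$ times multiplies $d$ by $L$, so the same bounds hold at $\alpha/L$ when accuracy is required only on such datasets. Taking $L=\lceil c\alpha\rceil$ gives a polynomial gap with privacy parameter at most one. We do not know whether this remains possible when accuracy is required on all datasets.

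**Remaining Questions.** The best slack of a stable formula is exactly two. For entropic formulas on single-metric instances we identify two as the threshold, but do not decide whether it is attained. We also do not claim that the exponent $1/(16c)$ is optimal.

## A Preliminaries & Notations

We use three standard facts.

- **Finite outputs.** Rounding the output to a sufficiently fine finite net preserves privacy and changes the error arbitrarily little. In Definition 1 we may therefore restrict to mechanisms with finitely many outputs.
- **Exponential mechanism [6].** Let $\varphi_i$ be finitely many 1-Lipschitz functions and let $w_i>0$. Choosing $i$ with probability proportional to $w_ie^{-\alpha\varphi_i(x)}$ is $2\alpha$-private.
- **Large girth [16].** For every $\Delta\ge3$ there are finite connected $\Delta$-regular graphs of arbitrarily large girth.

On sufficiently sparse spaces, normalization costs nothing.

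**Lemma 1.** *If $Z$ is finite and $\sum_{y\ne x}e^{-\alpha d(x,y)}\le1/2$ for all $x$, then*
$$A(Z,\alpha)\le\max_x\sum_y\rho(x,y)e^{-\alpha d(x,y)}.$$

*Proof.* Set $Q(x,y)=e^{-\alpha d(x,y)}$ for $y\ne x$, and give the remaining mass to $x$. Fix an output $y$. For two inputs different from $y$, privacy follows from the triangle inequality. For inputs $y$ and $x\ne y$, it follows from
$$Q(x,y)\le\tfrac12\le Q(y,y)\le1=e^{\alpha d(x,y)}Q(x,y).\qquad\square$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**The bound $\kappa(\alpha)\le A(\alpha)$.** Let $Q$ be $\alpha$-private with finitely many outputs and error $a$. Each function $f_y=Q(\cdot,y)$ either vanishes identically or equals $e^{-\alpha\varphi_y}$ with $\varphi_y$ 1-Lipschitz. For any $\pi$,
$$\sum_y\int f_y\,d\pi=1,\qquad\sum_y\int\rho(\cdot,y)f_y\,d\pi\le a.$$
Hence some $y$ satisfies $\operatorname{rad}(\pi^{\alpha\varphi_y})\le a$.

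**The bound $A(2\alpha)\le\kappa(\alpha)$.** Fix $R>\kappa(\alpha)$. Let $\mathcal G\subseteq C(Z)$ be the convex hull of the functions
$$x\mapsto e^{-\alpha\varphi(x)}(\rho(x,y)-R),\qquad\varphi\text{ 1-Lipschitz},\ y\in Z.$$
By the choice of $R$, every probability measure gives some member of $\mathcal G$ a negative integral.

Suppose $\mathcal G$ were disjoint from the open convex cone of strictly negative functions. By the Hahn–Banach theorem, some nonzero positive functional would be nonnegative on $\mathcal G$. By the Riesz theorem, that functional is a multiple of a probability measure, a contradiction.

There are therefore finitely many pairs $(\varphi_i,y_i)$ and weights $w_i>0$ such that
$$\sum_iw_ie^{-\alpha\varphi_i(x)}(\rho(x,y_i)-R)<0\quad\text{for all }x.$$
Reporting $y_i$ with probability proportional to $w_ie^{-\alpha\varphi_i(x)}$ is $2\alpha$-private and has error at most $R$.

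**Passing to sets.** Since $d(\cdot,S)$ is 1-Lipschitz, we have $\kappa\le\iota$. For the other inequality, fix $\pi$, $\varphi$ and $y$. Put $\beta=(1+\delta)\alpha$, $f=e^{-\alpha\varphi}$, $S_t=\{f\ge t\}$ and
$$g(x)=\int_0^{\max f}e^{-\beta d(x,S_t)}\,dt.$$
The integrand equals 1 for $t\le f(x)$. For $t>f(x)$ we have $d(x,S_t)\ge\alpha^{-1}\ln(t/f(x))$, so the integrand is at most $(f(x)/t)^{1+\delta}$. Thus $f\le g\le(1+1/\delta)f$, and
$$\frac{\int\rho(\cdot,y)\,g\,d\pi}{\int g\,d\pi}\le(1+1/\delta)\frac{\int\rho(\cdot,y)f\,d\pi}{\int f\,d\pi}.$$
The left side is a weighted average over $t$ of $\int\rho(\cdot,y)\,d\pi^{\beta d(\cdot,S_t)}$. Some $S_t$ therefore achieves the same bound.

**Stability.** Let $Z\subseteq Z'$ be as in Axiom 2, and let $h'>h$. Choose a Borel map $p:Z'\to Z$ with $d(x,p(x))\le h'$. Given $\pi'$ on $Z'$, let $\pi$ be its image under $p$.

Any 1-Lipschitz $\varphi$ on $Z$ extends to a 1-Lipschitz function on $Z'$, and then $|\varphi(x)-\varphi(p(x))|\le h'$. Together with $d(x,y)\le h'+d(p(x),y)$, this gives
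$$\operatorname{rad}\big((\pi')^{\alpha\varphi}\big)\le h'+e^{2\alpha h'}\operatorname{rad}(\pi^{\alpha\varphi}).$$
Take the infimum over $\varphi$ and the supremum over $\pi'$, then let $h'\downarrow h$. $\square$

**Proof of Corollary 1.** Fix $o\in Z$ and a $2\alpha$-private mechanism with finitely many outputs and error $a$. On input $x$, run it on $(x+o)/2$ to obtain $y$. This is $\alpha$-private, and $2y-o$ has expected error at most $2a$. Replacing $2y-o$ by a $\rho$-nearest point of $Z$ at most doubles the error. Hence $A(\alpha)\le4A(2\alpha)\le4\kappa(\alpha)$. $\square$

### B.2 Proof of Theorem 2

Choose $\delta\in(0,1)$ with $c(1+\delta)<2$, and put $r_0=\lceil3/\delta\rceil$. Choose an integer $q\ge2$ so large that, with $\alpha=(1+\delta)\ln q$,
$$e^{c\alpha}<\frac{q^2}4,\qquad\sum_{r\ge1}rq^{-\delta r}\le\frac14,\qquad\sum_{r>r_0}rq^{2-\delta r}\le\frac14.\tag{1}$$
These choices do not depend on $K$, which we take to be a positive integer. The last condition is needed only in Section B.3.

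Let $G$ be a finite connected $q^2$-regular graph with vertex set $V$ and girth greater than $2K+1$. Insert a midpoint into each edge, and let $H$ be the resulting graph with its unit-length path metric. Take $Z=V$ and $Z'=H$.

**The vertices are easy.** At most $q^r$ points of $V$ lie at distance $r$ from a given vertex. Distances are at least one, so Lemma 1 and (1) give $A(V,\alpha)\le1/4$.

**The midpoints are hard.** Suppose a $c\alpha$-private mechanism $Q$ on $H$ has error at most $K$. By Markov's inequality, $Q(m,B(m,2K))\ge1/2$ for each midpoint $m$. For a vertex $u$ adjacent to $m$, define
$$W(u,m)=\{y\in B(m,2K):d(u,y)=d(m,y)+1\}.$$
The graph $H$ is bipartite and has girth greater than $4K+2$, so geodesics of length at most $2K+1$ are unique. This has two consequences.

- For fixed $u$, the sets $W(u,m)$ are disjoint. Indeed, $y\in W(u,m)$ means that the geodesic from $u$ to $y$ passes through $m$.
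- For fixed $m$ with neighbors $u$ and $v$, the sets $W(u,m)$ and $W(v,m)$ cover $B(m,2K)$. Indeed, at most one neighbor is closer to $y$ than $m$ is, and any other is farther.

There are $q^2|V|/2$ midpoints. Summing over adjacent pairs gives
$$\frac{q^2|V|}4\le\sum_{u\sim m}Q(m,W(u,m))\le e^{c\alpha}\sum_{u\sim m}Q(u,W(u,m))\le e^{c\alpha}|V|.$$
This contradicts (1), so $A(H,c\alpha)\ge K$.

**Conclusion.** A stable formula with slack $c$ would give $K\le C\,\Phi(H,\alpha)\le C\,F(\alpha,1,C)$ for every $K$, which is impossible. $\square$

### B.3 Proof of Theorem 3

**The bound $\sigma\le8A$.** Let $Q$ be $\alpha$-private with error $a$. Let $x_1,\dots,x_N$ be $t$-separated and within $d$-distance $r$ of $x$. If $a\ge t/8$, there is nothing to prove.

Otherwise, the disjoint sets $B_i=\{y:\rho(x_i,y)\le t/4\}$ satisfy $Q(x_i,B_i)\ge1/2$, and hence $Q(x,B_i)\ge e^{-\alpha r}/2$. All but at most one index satisfy $\rho(x,x_i)>t/2$. For these, $B_i$ is at $\rho$-distance at least $t/4$ from $x$. Thus $a\ge t(N-1)e^{-\alpha r}/8$.

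**The mechanism.** Assume $\rho=d$. Fix $s>\sigma(\alpha)$ and put $\tau=\max\{3s,1/\alpha\}$. Since $\tau>\sigma(\alpha)$, the definition of $\sigma$ gives
$$N_Z(r,\tau)-1\le(s/\tau)e^{\alpha r}\le\alpha s\,e^{\alpha r}.\tag{2}$$

Let $P$ be a maximal $\tau$-separated set. Each $x$ has a point of $P$ at some distance $\ell\le\tau$, and in fact $\ell\le3s$. This is clear if $\tau=3s$. If $\tau=1/\alpha$, these two points show that $\ell/e\le\ell e^{-\alpha\ell}\le\sigma(\alpha)$.

Put $\beta=(1+\delta)\alpha\le2\alpha$, and report $y\in P$ with probability proportional to $e^{-\beta d(x,y)}$. This is $2\beta$-private, and its normalizing sum is at least $e^{-6\alpha s}$.

Let $R=12s/\delta$. Since some point of $P$ lies within $R$ of $x$, the number of $y\in P$ with $R<d(x,y)\le r$ is bounded by (2). Using $ue^{-\beta u}\le\int_u^\infty\beta re^{-\beta r}\,dr$, we obtain
$$\begin{aligned}\sum_{y\in P:\,d(x,y)>R}d(x,y)e^{-\beta d(x,y)}&\le\alpha\beta s\int_R^\infty re^{-\delta\alpha r}\,dr\\&\le\alpha\beta s\,e^{-\delta\alpha R/2}\frac4{(\delta\alpha)^2}\le\frac{8s}{\delta^2}e^{-6\alpha s}.\end{aligned}$$
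The error is therefore at most $R+8s/\delta^2\le20s/\delta^2$. Let $s\downarrow\sigma(\alpha)$.

For the impossibility statement, we first show that it suffices to dominate packing numbers rather than match them.

**Lemma 2.** *Suppose an entropic formula has slack $c$ with constant $C$ on all finite instances, or on all finite single-metric instances. If $H$ and $E$ belong to that class and $N_H\le N_E$, then $A(H,c\alpha)\le8C^2A(E,\alpha)$.*

*Proof.* We may assume that $\rho$ is not identically zero on $H$. Let $n_H(t)$ be the largest size of a $t$-separated subset of $H$, and define $n_E$ likewise. The step function $n_H$ drops only at values of $\rho$, so we can write
$$n_H(t)=1+\#\{i\le M:\ell_i>t\},$$
where $M\ge1$ and each $\ell_i$ is the $\rho$-distance within some two-point subspace $T_i$ of $H$.

Form two disjoint unions:

- $Z$ consists of $E$ and copies of $T_1,\dots,T_M$;
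- $Z'$ consists of $E$, $H$ and $M-1$ single points.

Between different components, set $d=\rho=\Lambda$, where $\Lambda$ exceeds all component diameters.

We check that $N_Z=N_{Z'}$. For $r<\Lambda$, both equal $N_E$, since $N_{T_i}\le N_H\le N_E$. For $r\ge\Lambda$ and $t<\Lambda$, both equal $n_E(t)+n_H(t)+M-1$. For $t\ge\Lambda$, both equal one. Axioms 1 and 3 now give $A(Z',c\alpha)\le C^2A(Z,\alpha)$.

Next, $A(H,c\alpha)\le A(Z',c\alpha)$. Indeed, for inputs in $H$, replacing outputs outside $H$ by a fixed point of $H$ only reduces the error.

It remains to bound $A(Z,\alpha)$. Randomized response on $T_i=\{x,y\}$ has error at most
$$\rho(x,y)e^{-\alpha d(x,y)}\le\sigma(H,\alpha)\le\sigma(E,\alpha)\le8A(E,\alpha).$$
On $Z$, report a uniform point with probability $\theta=|Z|e^{-\alpha\Lambda}$, and otherwise run an optimal mechanism for the input's component. This is $\alpha$-private within components. It is also $\alpha$-private across them, since every output has probability at least $e^{-\alpha\Lambda}$. Hence $A(Z,\alpha)\le8A(E,\alpha)+\theta\Lambda$. Let $\Lambda\to\infty$. $\square$

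**No slack below two.** Take $q,\alpha,r_0$ and $H$ from Section B.2, and let $D$ be the diameter of $H$. A sphere of radius $i$ in $H$ has at most $q^{i+1}$ points. A ball of integer radius $r$ therefore has at most $q^{r+2}$ points, and its diameter is at most $2r$.

Let $E$ be the weighted star with center $o$ and $q^{r+2}$ leaves at distance $r$ from $o$, for each $r=1,\dots,D$. The leaves at depth $r$ are at mutual distance $2r$, so $N_H\le N_E$.

Send all leaves of depth at most $r_0$ to $o$. This map is 1-Lipschitz and moves points by at most $r_0$. On the remaining points, (1) bounds $\sum_yd(x,y)e^{-\alpha d(x,y)}$ by $1/4$ at the center. At a leaf of depth $t$, the inequality $t+r\le2tr$ bounds it by $te^{-\alpha t}(1+2\cdot\tfrac14)\le1/2$.

Lemma 1 gives $A(E,\alpha)\le r_0+1$, independently of $K$. Since $A(H,c\alpha)\ge K$, Lemma 2 rules out slack $c$. $\square$

**Proof of Corollary 2.** Farthest-point traversal takes $O(m^2)$ operations. Adding a point to the prefix updates the numerator and denominator of each input's expected error in constant time.

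For every $\tau$, the first point together with the points inserted at distance greater than $\tau$ form a prefix that is a maximal $\tau$-separated set. The candidates thus include the mechanism above with $\beta=\varepsilon/2$. Its error bound and $\sigma\le8A$ give the claim. $\square$

### B.4 Proof of Theorem 4

**The instance.** Put $k=8c$ and $m_j=q^{2j}$ for $0\le j\le k$, so that $n=m_k$. A row has $k$ attributes and belongs to $U=[m_1]\times\dots\times[m_k]$.

For $x\in H=U^n$, let $f_j(x)\in\{0,1\}^{m_j}$ be the histogram of attribute $j$, reduced modulo two. Let $W_j(x,y)$ be the set of coordinates where $f_j(x)$ and $f_j(y)$ differ, and define
$$\rho(x,y)=\max_{1\le j\le k}\frac{|W_j(x,y)|}{m_j}\le1.$$

**Packing numbers.** Let $t\ge4/q^2$, and consider a Hamming ball of integer radius $r\ge1$. Changing one row flips at most two coordinates of each $f_j$. If $m_{j-1}\ge r$, any two datasets in the ball thus satisfy $|W_j|/m_j\le4r/m_j\le t$.

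The members of a $t$-separated set must therefore be distinguished by the attributes with $m_{j-1}<r$. If there are none, the set has one member. Otherwise, let $J$ be the largest such index.

- The vectors $f_j$ with $j<J$ jointly take at most $2^{2m_{J-1}}\le4^r$ values.
- The vector $f_J$ differs from its value at the center in at most $2r$ of its $m_J<q^2r$ coordinates. It thus takes at most $(eq^2/2)^{2r}$ values.

For $q\ge8$, we conclude that
$$N_H(r,t)\le(e^2q^4)^r\le q^{5r}\qquad(t\ge4/q^2).\tag{3}$$
Also, $N_H(r,t)=1$ if $r<1$ or $t\ge1$. With $\alpha=7\ln q$, every term with $t\ge4/q^2$ in the definition of $\sigma$ is at most $q^{-2}$. Hence $\sigma(\alpha)\le4/q^2$.

**Error of private mechanisms.** Suppose $Q$ is $c\alpha$-private with error at most $1/(4q)$. Draw $x$ uniformly from $U^n$ and $I$ uniformly from $[n]$, and write $a=x_I$. Obtain $x'$ by replacing this row with an independent uniform row $b$. For an output $y$, consider the event
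$$\mathcal E=\big\{\text{for all }j:\ |W_j(x,y)|\le m_j/q,\ \ a_j\notin W_j(x,y),\ \ a_j\ne b_j\big\}.$$

First let $y\sim Q(x,\cdot)$. The size conditions hold together with probability at least $3/4$, by Markov's inequality. Let $p_j$ be the empirical distribution of attribute $j$ in $x$. Then
$$\mathbb E\|p_j\|_2^2\le1/n+1/m_j\le2/m_j.$$
Given $x$ and $y$, the value $a_j$ has law $p_j$. By the Cauchy–Schwarz inequality,
$$\Pr\big[a_j\in W_j(x,y),\ |W_j(x,y)|\le m_j/q\big]\le\sqrt{m_j/q}\ \mathbb E\|p_j\|_2\le\sqrt{2/q}.$$
Finally, $\Pr[a_j=b_j]\le q^{-2}$. For large $q$, this gives
$$\Pr[\mathcal E]\ge\tfrac34-k\sqrt{2/q}-kq^{-2}\ge\tfrac12.$$

Now let $y\sim Q(x',\cdot)$. On $\mathcal E$, replacing the row flips coordinate $a_j$ of each $f_j$. Hence, for every $j$,
$$a_j\in W_j(x',y)\quad\text{and}\quad|W_j(x',y)|\le m_j/q+2\le2m_j/q.$$
The deleted row $a$ is uniform on $U$ and independent of $(x',y)$. In this experiment, therefore, $\Pr[\mathcal E]\le(2/q)^k$.

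Since $d(x,x')\le1$, privacy applied conditionally on $(x,I,b)$ yields
$$\tfrac12\le e^{c\alpha}(2/q)^k=(256/q)^c.$$
This fails for $q>512$. Hence $A(H,c\alpha)\ge1/(4q)$.

**No finite slack.** Let $E$ be a weighted star with center $o$ and path metric $d$. It has $q^{5r}$ ordinary leaves at depth $r$ for each $r=1,\dots,n$, and $|U|^n$ special leaves at depth one. Set $\rho=4/q^2$ between distinct points of the set formed by $o$ and the special leaves. Set $\rho=1$ for all other distinct pairs.

Then $N_H\le N_E$. The special leaves account for $t<4/q^2$, and by (3) the ordinary leaves account for $4/q^2\le t<1$.

Send the special leaves to $o$. This map is 1-Lipschitz and adds at most $4/q^2$ to the error. On the remaining points, $\sum_{y\ne x}e^{-\alpha d(x,y)}$ is at most $\sum_{r\ge1}q^{-2r}\le2/q^2$ at the center. At a leaf it is at most $q^{-7}(1+2/q^2)\le2/q^2$. Lemma 1 gives $A(E,\alpha)\le6/q^2$.

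By Lemma 2, an entropic formula with slack $c$ would force $1/(4q)\le48C^2/q^2$ for all large $q$, which is false. A formula with some slack also has every larger slack, so no finite slack is possible. $\square$
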